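# Which Trade-offs Between Jamming Actions and Network Delays Can a Linear Networked Control System Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter concerns linear time-invariant loops closed through a periodic sampler and a zero-order hold that keeps the newest sample received. Let $T(\Delta)$ be the supremum of the delay bounds under which the loop remains exponentially stable when a Denial-of-Service attacker may jam up to $\Delta$ successive packets. We determine which finite real sequences $T(0),\dots,T(N)$ occur when the order and the number of outputs are unrestricted. They are the nonnegative, nonincreasing sequences that fall by at most one sampling period per dropout. Each is attained exactly by a nominally stable loop with $4(N+1)$ outputs. The curve for a prescribed $\mathcal L_2$-gain obeys the same rule. Subject to that rule, and to lying below the stability curve, it can be assigned to any accuracy.

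## I. INTRODUCTION

A Networked Control System (NCS) receives some measurements late and others not at all [2]. The losses may be deliberate, as in a Denial-of-Service (DoS) attack [3]. Two numbers commonly describe such a network: a bound $\Delta$ on successive dropouts and a bound $d$ on the delay. Resiliency is then summarized by a trade-off curve, which gives the allowable delay for each $\Delta$.

Several methods estimate such curves from below for a given loop. Heemels et al. [4] trade transmission intervals against delays using hybrid Lyapunov functions. Merco, Ferrante and Pisu [1] compute curves between jamming actions and delays from matrix inequalities, for both exponential stability and $\mathcal L_2$ performance. Cloosterman et al. [5] treat dropouts and long delays in a discrete-time model. Naghshtabrizi et al. [6] and Cantoni et al. [7] give conditions in terms of the age of the held sample. These works provide sufficient conditions. To our knowledge, the shapes that the exact curve can take have not been determined.

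In this letter, we ask which curves are possible in the setting of [1]. Must an additional dropout cost some delay margin? How much can it cost? Must the curve be convex or concave?

We answer these questions for any finite range of $\Delta$, over loops of arbitrary order and output dimension. An additional dropout costs between zero and one sampling period of delay, and there is no other constraint. Necessity rests on the familiar observation that a lost packet acts like a late one [5], [6]. Our contribution is the converse, including the boundary cases in which the cost is exactly zero or exactly one period. It also identifies every implication between boundedly many dropouts and bounded delays that holds for all loops.

The proof constructs a loop whose growth rate is the time average of a score assigned to the network's behavior. Two ideas are borrowed. One is the special solutions of Ryabov and Driver for equations with small delay effects [8]. The other is the persistence of optimal periodic orbits under Lipschitz perturbations, known as locking in ergodic optimization [9], [10]. We prove the versions that we need.

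Section II states the problem. Section III characterizes the stability curves, and Section IV treats $\mathcal L_2$ performance. Section V gives an example, and Section VI concludes.

***Notation.*** $\mathbb N_0$ is the set of nonnegative integers, $|\cdot|$ is the Euclidean norm, and $i=\sqrt{-1}$. A complex signal stands for two real signals. We set $\sup\emptyset=0$.

## II. PROBLEM STATEMENT

### A. Description

As in [1], the plant and the controller are

$$
\begin{aligned}
\dot x_p&=A_px_p+B_pu+W\omega, & y&=C_px_p,\\
\dot x_c&=A_cx_c+B_c\hat y, & u&=C_cx_c+D_c\hat y,
\end{aligned}\tag{1}
$$

with state $x=(x_p,x_c)$, disturbance $\omega$ and performance output $y_o=C_ox$. We call (1) a *loop* if it is nominally stable, that is, exponentially stable when $\hat y=y$.

Time is measured in units of the sampling period $T_s$, so the packet $y(k)$ is sent at each $k\in\mathbb Z$. Given a pair $(\Delta,d)\in\mathbb N_0\times[0,\infty)$, the attacker may jam any set of packets that contains no $\Delta+1$ consecutive ones. Every other packet arrives after an arbitrary delay in $[0,d]$. The hold outputs

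$$\hat y(t)=y(s(t)),$$

where $s(t)$ is the largest index received by time $t$. The initial datum $\xi$ consists of $x(0)$ and the samples $y(k)$ with $s(0)\le k<0$.

**Remark 1.** For $d\le1$, this is the network of [1]. We also allow longer delays.

### B. Problem Statement

A loop *tolerates* $(\Delta,d)$ if there are $C_0,\mu_0>0$ such that $|x(t)|\le C_0e^{-\mu_0t}|\xi|$ for $\omega=0$, all $t\ge0$, all $\xi$, and all allowed network behaviors. Let $\Gamma(\Delta,d)$ be the supremum, over these behaviors, of the $\mathcal L_2$-gain from $\omega$ to $y_o$ with $\xi=0$. The exact trade-off curves are

$$
\begin{aligned}
T(\Delta)&=\sup\{d:\ (\Delta,d)\text{ is tolerated}\},\\
T^\gamma(\Delta)&=\sup\{d:\ (\Delta,d)\text{ is tolerated and }\Gamma(\Delta,d)\le\gamma\}.
\end{aligned}
$$

**Problem 1.** Given $N\in\mathbb N_0$ and $\gamma>0$, determine which values $T$ and $T^\gamma$ can take on $\{0,\dots,N\}$ as the loop varies. △

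### C. Arrival-Time Modeling

We encode a network behavior by its *pattern* $a=(a_k)_{k\in\mathbb Z}$, where $a_k$ is the first time at which a packet of index at least $k$ is received. Then

$$s(t)=s_a(t):=\max\{k:a_k\le t\}.\tag{2}$$

Let $\mathcal N(\Delta,d)$ be the set of patterns allowed by $(\Delta,d)$.

**Lemma 1.** *A nondecreasing sequence $a$ belongs to $\mathcal N(\Delta,d)$ if and only if, for all $k$,*

- *(N1)* $\ 0\le a_k-k\le\Delta+d$;
- *(N2)* $\ a_k=a_{k+1}$ *or* $a_k-k\le d$.

*Proof.* One of the packets $k,\dots,k+\Delta$ is delivered, which gives (N1). If $a_k<a_{k+1}$, then packet $k$ itself arrives at $a_k$, which gives (N2).

Conversely, jam the packets with $a_k-k>d$ and deliver every other packet $k$ at time $a_k$. By (N2), a jammed packet has $a_k=a_{k+1}$. If $k,\dots,k+\Delta$ were all jammed, then $a_k=a_{k+\Delta}>k+\Delta+d$, contradicting (N1). The first delivered packet $j\ge k$ has $a_j=a_k$, so this behavior has pattern $a$. ∎

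Write $(\Delta,d)\preceq(\Delta',d')$ when $d\le d'$ and $\Delta+d\le\Delta'+d'$. By Lemma 1,

$$(\Delta,d)\preceq(\Delta',d')\ \Longrightarrow\ \mathcal N(\Delta,d)\subset\mathcal N(\Delta',d').\tag{3}$$

## III. MAIN RESULTS

**Definition 1.** A sequence $T_0,\dots,T_N$ in $[0,\infty)$ is *admissible* if $0\le T_\Delta-T_{\Delta+1}\le1$ for all $\Delta<N$. △

**Theorem 1.** *Let $T_0,\dots,T_N\in[0,\infty)$. There is a loop with $T(\Delta)=T_\Delta$ for all $\Delta\le N$ if and only if the sequence is admissible. In that case, the loop can be chosen with a stable plant, $4(N+1)$ outputs and the controller $u=\hat y$, so that for $\Delta\le N$ it tolerates $(\Delta,d)$ exactly when $d<T_\Delta$.*

When $T_N=0$, this prescribes the whole curve. The building block is the following result, proved in Sections III-A and III-B.

**Theorem 2.** *Let $(\Delta_*,d_*)$ be a pair and let $Q\ge\Delta_*+d_*$. There is a loop with a stable plant, four outputs and the controller $u=\hat y$ that has the following property. Among the pairs with $\Delta+d\le Q$, it tolerates exactly those for which*

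$$d<d_*\quad\text{or}\quad\Delta+d<\Delta_*+d_*.\tag{4}$$

We call $(\Delta_*,d_*)$ the *corner*. A pair with $\Delta+d\le Q$ that satisfies (4) is called *safe*.

*Proof of Theorem 1.* We have $(\Delta,d)\preceq(\Delta+1,d)$, and $(\Delta+1,d-1)\preceq(\Delta,d)$ for $d\ge1$. Hence (3) gives $T(\Delta+1)\le T(\Delta)\le T(\Delta+1)+1$.

Conversely, let the sequence be admissible and put $Q=N+T_0$. Take the direct sum of the loops of Theorem 2 with corners $(j,T_j)$, $0\le j\le N$, with all outputs sent in one packet. Let $\Delta\le N$ and $d<T_\Delta$. If $j\le\Delta$, then $d<T_j$. If $j>\Delta$, then $\Delta+d<\Delta+T_\Delta\le j+T_j$. Thus every summand tolerates $(\Delta,d)$. The summand $j=\Delta$ does not tolerate $(\Delta,T_\Delta)$, nor, by (3), any larger delay bound. ∎

**Corollary 1.** *Let $\mathcal S$ be a bounded set of pairs. The implication "a loop that tolerates every pair in $\mathcal S$ also tolerates $(\Delta,d)$" holds for all loops if and only if $(\Delta,d)\preceq(\Delta',d')$ for some $(\Delta',d')\in\mathcal S$. Otherwise it fails for a loop with four outputs.*

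*Proof.* Use (3) in one direction. In the other, apply Theorem 2 with corner $(\Delta,d)$ and $Q$ large. ∎

**Remark 2.** Every nonincreasing sequence in $[0,1]$ is admissible. In the small-delay range of [1], every finite nonincreasing curve therefore occurs. The only implication there beyond monotonicity is that tolerating $(\Delta,1)$ entails tolerating $(\Delta+1,0)$.

### A. Construction of the Score

Fix the corner and $Q$. All relevant patterns lie in $\Omega:=\mathcal N(0,Q)$, on which $t-Q-1<s_a(t)\le t$. Define a shift and a bounded metric on $\Omega$ by

$$(\sigma a)_k=a_{k+1}-1,\qquad\rho(a,a')=\sum_ke^{-|k|}|a_k-a'_k|.$$

Each $\mathcal N(\Delta,d)\subset\Omega$ is closed and shift invariant, and $\rho(\sigma a,\sigma a')\le e\,\rho(a,a')$.

Let $P=\Delta_*+1$. The attack that repeatedly jams $\Delta_*$ packets and delays the next by $d_*$ has the pattern

$$a^*_k=d_*+P\lceil k/P\rceil.$$

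Its orbit $\mathcal O=\{a^*,\dots,\sigma^{P-1}a^*\}$ lies in $\mathcal N(\Delta_*,d_*)$. For a safe pair, each element of $\mathcal O$ violates (N1) or (N2). Hence

$$\inf_{a\in\mathcal N(\Delta,d)}\rho(a,\mathcal O)>0\quad\text{for every safe pair }(\Delta,d).\tag{5}$$

Choose the following data:

- an integer $L\ge d_*+1$ with $L\equiv1\pmod P$;
- a multiple $M\ge4Q+4$ of $P$;
- a continuous function $q\ge0$ of integral one, supported in $J_0$, where $J_m:=m+d_*+[\frac14,\frac34]$.

Put $\nu=\pi/M$ and $\varphi(v)=1-\cos\nu v$. The function $\varphi$ is even, increasing on $[0,M]$, and strictly convex on $[-M/2,M/2]$. For $t\in J_m$, let

$$E_{m,\ell}(t)=a_{m+L+\ell}-s_a(t)-(L+\ell+\Delta_*+d_*).$$

Up to a constant, this is the total latency of a sample that is read from the hold at time $t$ and sent through the network again at time $m+L+\ell$. On $\Omega$ we have $|E_{m,\ell}|\le2Q+1<M$.

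For a weight $K\ge1$, the *score* is $r_m=b_m-Kp_m$, where

$$
\begin{aligned}
b_m(a)&=\sum_{j\in\{0,M\}}\int q(t-m)\,\varphi\big(E_{m,j+1}(t)+\tfrac12\big)\,dt\in[0,4],\\
p_m(a)&=\sum_{\ell\in\{0,P,M,M+P\}}\int q(t-m)\,\varphi\big(E_{m,\ell}(t)\big)\,dt\ge0.
\end{aligned}
$$

For $a^*$ and $t\in J_m$, we have $s(t)=P\lfloor m/P\rfloor$ and $a^*_{m+L}=s(t)+L+\Delta_*+d_*$. Thus $E_{m,\ell}=0$ on $\mathcal O$ whenever $P$ divides $\ell$. On $\mathcal O$ the penalty $p_m$ therefore vanishes, and the mean score over a period is

$$\bar r=\tfrac2P\big[\varphi(P-\tfrac12)+(P-1)\varphi(\tfrac12)\big]\in[0,4].$$

**Lemma 2.** *There are $K_0,c,C>0$ such that, for all $K\ge K_0$, all safe pairs, all $a\in\mathcal N(\Delta,d)$ and all $n\ge1$,*

$$\sum_{m=0}^{n-1}r_m(a)\le n\bar r-c\sum_{m=0}^{n-1}\rho(\sigma^ma,\mathcal O)+C.$$

*Proof.* Let $\delta\in(0,\frac14)$ be small, as specified below. Call $m$ *good* if $p_m\le\varphi(\delta)$, and *bad* otherwise. We claim that every interval $I$ of good indices satisfies

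$$\sum_{m\in I}b_m\le|I|\bar r-c\sum_{m\in I}\rho(\sigma^ma,\mathcal O)+C,\tag{6}$$

with $c,C$ independent of $K$, $a$ and $I$.

The claim implies the lemma. The number of maximal good intervals in $[0,n)$ exceeds the number of bad indices by at most one. A bad index has $r_m\le4-K\varphi(\delta)$, which is below $-C-c\operatorname{diam}\Omega$ for large $K$.

All terms in (6) are bounded, so we may assume that $I$ is longer than any fixed constant.

*Step 1: rounding.* For each $m\in I$, there is $t_m\in J_m$ with $|E_{m,0}(t_m)|\le\delta$ and $|E_{m,P}(t_m)|\le\delta$. Set

$$o_{m+L}=s_a(t_m)+L+\Delta_*+d_*\in d_*+\mathbb Z.$$

For $k\in I+L$, we then have $a_k=o_k+\delta_k$ with $|\delta_k|\le\delta$. The sequence $o$ is nondecreasing, and $o_{k+P}=o_k+P$ when both indices lie in $I+L$. Extend $o$ to $\mathbb Z$ by this rule, and define $s_o$ by (2).

The interval $J_m$ is at distance $\frac14>\delta$ from $d_*+\mathbb Z$. Except for boundedly many $m$ near the ends of $I$, the functions $s_a$ and $s_o$ are therefore equal and constant on $J_m$. For these $m$,

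$$o_{m+L}=s_o(t)+L+\Delta_*+d_*,\qquad t\in J_m.\tag{7}$$

For $j\in\{0,M\}$ and $k=m+L+j+1\in I+L$, this gives $E_{m,j+1}=o_k-o_{k-1}-1+\delta_k$. Hence

$$\sum_{m\in I}b_m\le2\sum_{k\in I+L}\varphi\big(o_k-o_{k-1}-\tfrac12+\delta_k\big)+C.\tag{8}$$

Over one period, the steps $o_k-o_{k-1}$ are nonnegative integers with sum $P$.

*Step 2: no step equals $P$.* The function $\varphi(\cdot-\frac12)$ is strictly convex on $[0,P]$. Comparison with its chord shows that the sum of $\varphi(o_k-o_{k-1}-\frac12)$ over a period is strictly less than $P\bar r/2$. There are finitely many possible step sequences, so a uniform gap remains in (8) when $\delta$ is small. Since $\rho$ is bounded, (6) follows.

*Step 3: one step equals $P$.* Now $o=o'+j$ for some $o'\in\mathcal O$ and $j\in\mathbb Z$. Both $o$ and $o'$ satisfy (7), so $j=s_{o'}(t-j)-s_{o'}(t)$. As $s_{o'}$ is nondecreasing, this forces $j=0$. Thus $o\in\mathcal O$.

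Consider a block $k_0,\dots,k_1=k_0+\Delta_*$ on which $o_k=k_1+d_*$, with $k_0$ and $k_1+1$ in $I+L$. Monotonicity of $a$ gives $\delta_{k_0}\le\dots\le\delta_{k_1}$. Safety gives $\delta_{k_0}\le0$:

- If $\Delta+d<\Delta_*+d_*$, this follows from (N1) at $k_0$.
- If $d<d_*$, note that $a_{k_1+1}-a_{k_1}\ge P-2\delta>0$. Then (N2) gives $\delta_{k_1}<0$.

Put $\mu_1=\varphi'(P-\frac12)$ and $\mu_2=\varphi'(\frac12)>0$. We have

$$\mu_1-\Delta_*\mu_2\ge\nu^2\big[\tfrac2\pi(P-\tfrac12)-\tfrac12(P-1)\big]>0.$$

Expand the block's contribution to the sum in (8) in the variables $\delta_k$. The constant term is $P\bar r/2$. The linear term is

$$\mu_1\delta_{k_0}-\mu_2\sum_{k>k_0}\delta_k=-(\mu_1-\Delta_*\mu_2)|\delta_{k_0}|-\mu_2\sum_{k>k_0}|\delta_k-\delta_{k_0}|\le-c_1\sum_k|\delta_k|,$$

where the sums run over the block and $c_1>0$ is independent of $\delta$. The remainder is at most $\frac12\nu^2\delta\sum_k|\delta_k|$. For $\nu^2\delta\le c_1$, summing over blocks gives

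$$\sum_{m\in I}b_m\le|I|\bar r-c_1\sum_{k\in I+L}|\delta_k|+C.$$

Finally, $|a_k-o_k|\le Q$ for all $k$, so

$$\sum_{m\in I}\rho(\sigma^ma,\mathcal O)\le\sum_{m\in I}\sum_ke^{-|k-m|}|a_k-o_k|\le3\sum_{k\in I+L}|\delta_k|+C.$$

This proves (6). ∎

### B. Construction of the Loop

The loop consists of an oscillator and a filter, each driving the other through the network. The filter is chosen so that the score determines the growth rate of the oscillator.

Define $\kappa_\ell$, $h_\ell$ and $H_n$ by

$$\sum_\ell\kappa_\ell X^\ell=(1+X^M)(K+KX^P-e^{-i\nu/2}X),$$

$$h_\ell=\kappa_\ell e^{i\nu(L+\ell+\Delta_*+d_*)},\qquad H_n=\sum_{\ell\le n}h_\ell.$$

The definition of the score then reads

$$r_m=2-4K+\operatorname{Re}\sum_\ell h_\ell\int q(t-m)\,e^{-i\nu(a_{m+L+\ell}-s_a(t))}dt.\tag{9}$$

Since $e^{i\nu M}=-1$, we have $\sum_\ell h_\ell=0$, and only finitely many $H_n$ are nonzero. Hence

$$g(\tau)=\sum_{n\ge0}H_n\,q(L+n-\tau)$$

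is continuous and compactly supported in $(0,\infty)$. Its Laplace transform $G$ satisfies

$$i\nu G(i\nu)=\frac{\nu/2}{\sin(\nu/2)}\,(4K-2e^{-i\nu/2})\int q(t)\,e^{i\nu(t+\Delta_*+d_*+1/2)}dt.$$

On the support of $q$, the phase in the integral lies in $[\nu/2,\pi]$. The real part is therefore at most $4K\frac{\nu/2}{\tan(\nu/2)}+3$. Since $\tan(\nu/2)>\nu/2$, we can fix $K\ge\max\{K_0,1\}$ so that

$$\operatorname{Re}\big(i\nu G(i\nu)\big)\le4K-4.\tag{10}$$

Let $\varepsilon\in(0,1)$. Applying the Weierstrass theorem to $e^{4\tau}g(\tau)$, in the variable $e^{-\tau}$, gives a finite sum $g_\varepsilon(\tau)=\sum_{j\ge4}w_je^{-j\tau}$ with

$$|g_\varepsilon(\tau)-g(\tau)|\le\varepsilon e^{-4\tau},\qquad\tau\ge0.$$

For $\beta\in[-1,5]$, put $\alpha=4K-2+\beta>0$ and consider the complex system

$$
\begin{aligned}
\dot y_1&=(i\nu-\varepsilon\alpha)y_1+i\nu\varepsilon\,\hat y_2+\omega,\\
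\dot x_j&=-jx_j+\hat y_1,\qquad y_2=\textstyle\sum_jw_jx_j.
\end{aligned}\tag{11}
$$

This is a stable plant with four real outputs under $u=\hat y$. From now on, $C$ and $O(\cdot)$ are uniform in $\varepsilon$, $\beta$, the pattern and time. Constants denoted $C_\varepsilon$ may depend on $\varepsilon$. In particular, $|g_\varepsilon(\tau)|\le Ce^{-4\tau}$.

System (11) is nominally stable for small $\varepsilon$. Indeed, a nominal eigenvalue $z$ with $\operatorname{Re}z\ge0$ would satisfy

$$z=i\nu+\varepsilon\big(i\nu G_\varepsilon(z)-\alpha\big),$$

where $G_\varepsilon$ is the transform of $g_\varepsilon$. Both $G_\varepsilon$ and $G_\varepsilon'$ are bounded by $C$ on that half-plane. Thus $z=i\nu+O(\varepsilon)$ and $G_\varepsilon(z)=G(i\nu)+O(\varepsilon)$. By (10), $\operatorname{Re}z\le\varepsilon(-1+C\varepsilon)<0$, a contradiction.

For $a\in\Omega$, define $\vartheta=\vartheta_a(t,\tau)=s_a(s_a(t)-\tau)$ and

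$$\lambda^0_a(t)=-\alpha+i\nu\int_0^\infty g(\tau)e^{-i\nu(t-\vartheta)}d\tau.$$

Then $\lambda_a^0(t)+\alpha=i\nu e^{-i\nu t}Y(s_a(t))$, where $Y(k)=\int_0^\infty g(\tau)e^{i\nu s_a(k-\tau)}d\tau$ is bounded. Each index $k$ contributes to $Y(s_a(t))$ a jump at time $a_k$ of size

$$Y(k)-Y(k-1)=\sum_\ell h_\ell\int q\big(t-(k-L-\ell)\big)e^{i\nu s_a(t)}dt.$$

Integration by parts gives

$$\int_0^n(\lambda_a^0+\alpha)\,dt=\sum_{0<a_k\le n}e^{-i\nu a_k}\big(Y(k)-Y(k-1)\big)+O(1).$$

Substituting $m=k-L-\ell$ and using (9), we obtain

$$\operatorname{Re}\int_0^n\lambda^0_a\,dt=\sum_{m=0}^{n-1}(r_m(a)-\beta)+O(1).\tag{12}$$

The next lemma compares the true growth rate with $\lambda_a^0$. Its Lipschitz estimate will allow the corner to be placed exactly.

**Lemma 3.** *For small $\varepsilon$, there are uniformly bounded functions $\lambda_a:\mathbb R\to\mathbb C$, $a\in\Omega$, continuous in $\beta$ in the supremum norm, with $\lambda_{\sigma a}(t)=\lambda_a(t+1)$. With $Z_a(t)=\exp(i\nu t+\varepsilon\int_0^t\lambda_a)$, they satisfy:*

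*(i) The function $F(a)=\operatorname{Re}\int_0^1(\lambda_a-\lambda_a^0)\,dt$ obeys $|F|\le C\varepsilon$ and $|F(a)-F(a')|\le C\varepsilon\rho(a,a')$.*

*(ii) For $\omega=0$, system (11) has a solution with $y_1=Z_a$. Every solution obeys $|y_1(t)|\le C_\varepsilon|Z_a(t)||\xi|$ for $t\ge0$.*

*(iii) The response $y_1(t)$ to a unit impulse in $\omega$ at time $t'\le t$ is $(1+O(\varepsilon))Z_a(t)/Z_a(t')$.*

*Proof.* Write $U=\tau+2Q+2$, so that $0\le t-\vartheta\le U$. The function $Z_a$ yields a solution of (11) on $\mathbb R$ if

$$\lambda_a(t)=-\alpha+i\nu\int_0^\infty g_\varepsilon(\tau)\exp\Big(-i\nu(t-\vartheta)-\varepsilon\int_\vartheta^t\lambda_a\Big)d\tau.\tag{13}$$

Take a ball of large fixed radius $R$ in the bounded measurable functions. For small $\varepsilon$, with $\varepsilon R\le\frac12$, the right-hand side maps this ball into itself with Lipschitz constant $C\varepsilon$. The contraction principle gives $\lambda_a$ and its continuity in $\beta$. Uniqueness gives the shift relation.

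*(i)* The difference $f_a=\lambda_a-\lambda_a^0$ equals

$$i\nu\int_0^\infty e^{-i\nu(t-\vartheta)}\Big[g_\varepsilon(\tau)e^{-\varepsilon\int_\vartheta^t\lambda_a}-g(\tau)\Big]d\tau.\tag{14}$$

The bracket is bounded by $C\varepsilon e^{-3\tau}$, so $|f_a|\le C\varepsilon$.

Let $\|f\|=\int e^{-|t|}|f(t)|\,dt$ and $D=\{t:s_a(t)\ne s_{a'}(t)\}$. The set $D$ is covered by the intervals between $a_k$ and $a'_k$, so $\|1_D\|\le e^Q\rho(a,a')$.

If $\vartheta_a\ne\vartheta_{a'}$, then either $t\in D$ or $t_1:=s_a(t)-\tau\in D$. In the second case, $t\ge t_1$ and $e^{-|t|-3\tau}\le Ce^{-|t_1|-2(t-t_1)}$. Changing variables from $\tau$ to $t_1$ in that case gives

$$\iint_{\{\vartheta_a\ne\vartheta_{a'}\}}e^{-|t|-3\tau}\,d\tau\,dt\le C\rho(a,a').\tag{15}$$

In particular, $\|\lambda_a^0-\lambda_{a'}^0\|\le C\rho(a,a')$.

Where $\vartheta_a=\vartheta_{a'}$, the two integrands in (14) differ by at most $C\varepsilon e^{-3\tau}\int_{t-U}^t|\lambda_a-\lambda_{a'}|$. Moreover, $\int e^{-|t|}\int_{t-U}^t|f|\,dt\le e^U\|f\|$ for any $f$. Together with (15), this yields

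$$\|f_a-f_{a'}\|\le C\varepsilon\rho(a,a')+C\varepsilon\|\lambda_a-\lambda_{a'}\|\le C\varepsilon\rho(a,a')+C\varepsilon\|f_a-f_{a'}\|.$$

Absorbing the last term proves (i).

*(ii)* Given a solution, put $v=y_1/Z_a$ for $t\ge0$ and $v=v(0)$ for $t<0$. Solving the filter equations gives

$$\hat y_2(t)=\int_0^\infty g_\varepsilon(\tau)Z_a(\vartheta)v(\vartheta)\,d\tau+\chi(t),\qquad|\chi(t)|\le C_\varepsilon e^{-4t}|\xi|.$$

Here $\chi$ collects the contribution of the initial datum and the terms with $\vartheta<0$, for which $\tau>t-2Q-2$. By (13),

$$\dot v(t)=i\nu\varepsilon\int_0^\infty g_\varepsilon(\tau)\frac{Z_a(\vartheta)}{Z_a(t)}\big(v(\vartheta)-v(t)\big)d\tau+i\nu\varepsilon\frac{\chi(t)}{Z_a(t)}.\tag{16}$$

Let $V$ be the total variation of $v$ up to an arbitrary finite time. We have $|Z_a(\vartheta)/Z_a(t)|\le e^{U/2}$ and $|Z_a(t)|\ge e^{-t/2}$. Also, $|v(\vartheta)-v(t)|$ is at most the variation of $v$ on $[t-U,t]$. Integrating the modulus of (16) gives

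$$V\le C\varepsilon V\int_0^\infty Ue^{-3\tau}d\tau+C_\varepsilon|\xi|.$$

For small $\varepsilon$, we conclude that $V\le C_\varepsilon|\xi|$, which proves (ii).

*(iii)* For the impulse response, put $v(t)=y_1(t)Z_a(t')/Z_a(t)$. This function jumps from $0$ to $1$ at $t'$ and then satisfies (16) with $\chi=0$. The same estimate gives $V\le1+C\varepsilon V$. Its variation after the jump is thus $O(\varepsilon)$. ∎

*Proof of Theorem 2.* By (12) and the shift relation,

$$\varepsilon^{-1}\log|Z_a(n)|=\sum_{m=0}^{n-1}\big(r_m(a)-\beta+F(\sigma^ma)\big)+O(1).\tag{17}$$

Let $\bar F$ be the mean of $F$ over $\mathcal O$. It is continuous in $\beta$ and of size $O(\varepsilon)$. Since $\bar r\in[0,4]$, the intermediate value theorem gives $\beta\in[-1,5]$ with

$$\beta=\bar r+\bar F.$$

For this $\beta$, (17) shows that $|Z_{a^*}(n)|$ stays bounded away from zero. By Lemma 3(ii), the loop does not tolerate the corner. By (3), it tolerates no pair that violates (4).

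Now let $(\Delta,d)$ be safe and $a\in\mathcal N(\Delta,d)$. Compare $\sigma^ma$ with its nearest point in $\mathcal O$ over $P$ successive shifts. Lemma 3(i) gives

$$\sum_{j=0}^{P-1}F(\sigma^{m+j}a)\le P\bar F+C\varepsilon\,\rho(\sigma^ma,\mathcal O).$$

Sum this over $m=0,P,2P,\dots$ and insert it, together with Lemma 2, into (17):

$$\varepsilon^{-1}\log|Z_a(n)|\le-(c-C\varepsilon)\sum_{m=0}^{n-1}\rho(\sigma^ma,\mathcal O)+C.$$

The constants do not depend on the safe pair, so one small $\varepsilon$ makes $c-C\varepsilon>0$ for all such pairs. By (5), $Z_a$ decays exponentially, uniformly on $\mathcal N(\Delta,d)$. By Lemma 3(ii), so does $y_1$, and hence so do the states of the stable filter. ∎

## IV. TRADE-OFF CURVES FOR $\mathcal L_2$ PERFORMANCE

In [1], a performance curve is computed alongside the stability curve. Up to an arbitrarily small error, the only relation between the two exact curves is their order.

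**Theorem 3.** *Let $\gamma>0$. Every loop has $T^\gamma\le T$, and $T^\gamma(0),\dots,T^\gamma(N)$ is admissible whenever its terms are finite. Conversely, let $(S_\Delta)_{\Delta\le N}$ and $(T_\Delta)_{\Delta\le N}$ be admissible with $S_\Delta\le T_\Delta$, and let $\eta>0$. There is a loop with $8(N+1)$ outputs such that*

$$T(\Delta)=T_\Delta,\qquad S_\Delta-\eta\le T^\gamma(\Delta)\le S_\Delta\qquad(\Delta\le N).$$

*Proof.* The first statement follows from the definitions and (3), as in Theorem 1.

For the converse, put $Q=N+T_0$ and let $\mathcal F$ be the finite set of pairs $(\Delta,S_\Delta-\eta)$ with $S_\Delta\ge\eta$. Fix $j\le N$ and build (11) for the corner $(j,S_j)$, now with $\beta=5$ and $y_o=y_1$. As in the proof of Theorem 1, every pair in $\mathcal F$ is safe for this corner. By (17) and the shift relation,

$$\varepsilon^{-1}\log\Big|\frac{Z_a(t)}{Z_a(t')}\Big|=\sum_{t'\le m<t}(r_m(a)-5)+O\big(1+\varepsilon(t-t')\big).\tag{18}$$

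Since $r_m\le4$, for small $\varepsilon$ this loop tolerates every pair with $\Delta+d\le Q$.

Put $\mu=5-\bar r\ge1$. By Lemma 2 and (5), there is $c'>0$, independent of $\varepsilon$, such that the sum in (18) is at most $-(\mu+c')(t-t')+C$ for all patterns allowed by a pair in $\mathcal F$. Lemma 3(iii) and Young's inequality give

$$\Gamma\le\frac{1+C\varepsilon}{\varepsilon(\mu+c')}\quad\text{on }\mathcal F.$$

For $a=a^*$, the sum in (18) is $-\mu(t-t')+O(1)$. Apply the input $\omega=Z_{a^*}/|Z_{a^*}|$ on $[0,n]$. By Lemma 3(iii), for $t\le n$,

$$|y_1(t)|\ge(1-C\varepsilon)\int_0^te^{-\varepsilon(\mu+C\varepsilon)(t-t')}dt'.$$

Letting $n\to\infty$ gives $\Gamma(j,S_j)\ge(1-C\varepsilon)/(\varepsilon\mu)$.

For small $\varepsilon$, this lower bound exceeds the upper bound on $\mathcal F$. We can therefore rescale $W$ so that $\Gamma\le\gamma$ on $\mathcal F$ and $\Gamma(j,S_j)>\gamma$.

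Take the direct sum of these $N+1$ loops and the loop of Theorem 1, with no disturbance entering the latter. For $\Delta\le N$, the sum tolerates $(\Delta,d)$ exactly when $d<T_\Delta$. Its gain is the largest gain of its summands, which gives both bounds on $T^\gamma$. ∎

## V. EXAMPLE

Let $T_s=10$ ms, and consider the three loops of Theorem 2 whose corners are listed below, with $Q=8$. The entries are their exact delay margins in milliseconds.

| $\Delta$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| corner (0, 25 ms) | 25 | 25 | 25 | 25 | 25 | 25 |
| corner (3, 5 ms) | 35 | 25 | 15 | 5 | 5 | 5 |
| corner (5, 0 ms) | 50 | 40 | 30 | 20 | 10 | 0 |
| direct sum | 25 | 25 | 15 | 5 | 5 | 0 |

For the direct sum, successive dropouts cost 0, 10, 10, 0 and 5 ms. Its curve is neither convex nor concave. If its entry 15 is replaced by 14, no loop has the resulting curve.

Consider any valid stability test that depends on $(\Delta,d)$ only through the largest age of the held sample, $(\Delta+1)T_s+d$. If it accepts $(\Delta,d)$, it also accepts $(0,\Delta T_s+d)$. It therefore certifies at most two dropouts for this loop, which tolerates four.

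This gap can be made arbitrarily large. By Theorem 2, for every $N$ some four-output loop has delay margin $T_s/2$ for all $\Delta\le N$. No test of this kind certifies even one dropout for it.

## VI. CONCLUSION

On any finite range of dropouts, the exact trade-off curves of multi-output linear NCSs are the nonnegative, nonincreasing sequences that lose at most one sampling period per dropout. The $\mathcal L_2$ curves obey the same rule and can be approximately assigned below the stability curve.

The construction uses slowly decaying loops, and we have not bounded their order. It remains open which curves are possible with a single output, and whether Theorem 3 holds with $\eta=0$.

## REFERENCES

[1] R. Merco, F. Ferrante, and P. Pisu, "On DoS resiliency analysis of networked control systems: Trade-off between jamming actions and network delays," *IEEE Control Syst. Lett.*, vol. 3, 2019; arXiv:2210.13110.

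[2] J. P. Hespanha, P. Naghshtabrizi, and Y. Xu, "A survey of recent results in networked control systems," *Proc. IEEE*, vol. 95, 2007.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw, and D. Nešić, "Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] M. B. G. Cloosterman, L. Hetel, N. van de Wouw, W. P. M. H. Heemels, J. Daafouz, and H. Nijmeijer, "Controller synthesis for networked control systems," *Automatica*, vol. 46, 2010.

[6] P. Naghshtabrizi, J. P. Hespanha, and A. R. Teel, "Stability of delay impulsive systems with application to networked control systems," *Trans. Inst. Meas. Control*, vol. 32, 2010.

[7] M. Cantoni, C.-Y. Kao, and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323.

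[8] R. D. Driver, "Linear differential systems with small delays," *J. Differential Equations*, vol. 21, 1976.

[9] G. Yuan and B. R. Hunt, "Optimal orbits of hyperbolic systems," *Nonlinearity*, vol. 12, 1999.

[10] J. Bochi and Y. Zhang, "Ergodic optimization of prevalent super-continuous functions," arXiv:1501.00961.
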